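# Exact Lifts of Labeled Data: A Sharp Dimension Bound and Rigidity for C² Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flows of labeled datasets need a metric on labels. A common choice represents each class by its mean and covariance, with the Bures–Wasserstein metric. This lift is *exact*: the distance from the label of a finite class to any other label is the least Wasserstein cost of moving the class there, and this cost is attained. We ask whether a richer finite-dimensional lift can be exact, and prove two theorems for features in $\mathbb R^n$. First, an exact lift either has Hausdorff dimension at most $n(n+3)/2$, the dimension of the Gaussian lift, or has dimension at least $N-1$ on suitably weighted $N$-point classes for every $N$. No smoothness, linearity or symmetry is assumed. Second, an exact lift given by finitely many statistics that are $C^2$ in the sample points is a function of the mean and covariance. Both dimension bounds are sharp, and for $n\ge2$ the second theorem fails for $C^{1,1}$ statistics.

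## 1 Introduction

Categorical labels have no gradients. To move a labeled dataset continuously, one therefore replaces each label by a description of the samples that carry it. One option keeps the whole class-conditional distribution [Alvarez-Melis and Fusi, 2020; Bonet et al., 2025], which is an infinite-dimensional object. Hua et al. [2023] keep the mean and covariance, and build a gradient flow on the resulting curved space. They name the assumption of elliptical classes as the main limitation of their method.

The obvious remedy is to record more about each class, such as higher moments, mixture parameters, or the output of a neural network on sets. The enlarged label space then needs a metric. The Bures–Wasserstein metric has a property that makes it meaningful even for non-elliptical classes: every displacement of a label can be carried out by moving samples, at exactly the stated cost. We call a lift with this property exact.

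We show that exactness leaves no room for a larger finite-dimensional label space. Whatever the statistics and whatever the metric, its dimension cannot exceed that of the Gaussian one. If the statistics are finitely many and twice continuously differentiable, they contain no information beyond the mean and covariance. The results resemble the Pitman–Koopman–Darmois theorem, with exactness in the role of sufficiency.

| Paper | Maps considered | Conclusion |
|---|---|---|
| [Gelbrich, 1990; Peyré, 2025] | moments of order at most two | the quotient distance is Bures–Wasserstein |
| [Zhang and Peyré, 2026] | second moments | Wasserstein gradient flows close |
| [Kloeckner, 2010] | isometries of Wasserstein space | classification |
| This paper | all finite-dimensional exact lifts | dimension at most $n(n+3)/2$ |
| This paper | exact lifts by finitely many $C^2$ statistics | functions of the mean and covariance |

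*Table 1: Earlier work shows that the Gaussian lift is exact. We prove converses.*

Kim et al. [2026] also reduce a Wasserstein flow to covariance dynamics. Raffo et al. [2026] use Gaussian lifts of nonlinear features and measure how much of a lifted displacement the samples can realize. Exact lifts are a form of *submetry*, a map that sends balls onto balls of the same radius. Submetries involving Wasserstein spaces appear in [Galaz-García et al., 2018; Bauer et al., 2026].

The closest technical work is the theory of submetries of finite-dimensional manifolds by Kapovitch and Lytchak [2022]. We use two of their theorems, and adapt their ideas that level sets have positive reach and that submetries can be differentiated. Recovering curvatures from focal times is an idea from Riemannian foliations [Alexandrino and Radeschi, 2015]. The additional mechanism here is that exchanging a small amount of mass between two points does not change a distribution. This severely restricts how a point mass can split.

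**Contributions.**

- We prove that in a finite-dimensional exact lift, classes with $n+1$ points realize every label and every label distance (Proposition 8).
- We prove the dimension gap for arbitrary exact lifts (Theorem 10).
- We prove that exact lifts by finitely many $C^2$ statistics factor through the mean and covariance (Theorem 11). The statistics may depend nonlinearly on the distribution.
- We show that the constants and the regularity threshold are sharp (Section 5).

**Notations.** $\mathcal P(\mathbb R^n)$ is the set of distributions with finite second moment, and $\mathbb W$ is the 2-Wasserstein distance. The positive semidefinite cone $\mathbb S^n_+$ carries the Bures metric $\mathbb B$. Products carry the Euclidean product metric, and $\dim$ is Hausdorff dimension. For positive weights $w_1,\dots,w_N$ summing to one, $\mathcal P_w$ is the set of distributions $\sum_iw_i\delta_{x_i}$.

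The proofs are in Appendix A.

## 2 Exact Lifts of Labels

Let $\nu\in\mathcal P(\mathbb R^n)$ be the feature distribution of one class. If the features are first embedded by a map $\phi$, as in [Hua et al., 2023], one may take $\nu$ to be the embedded distribution or regard $\phi$ as part of the lift.

**Definition 1 (Exact lift).** Let $(\mathcal M,d)$ be a metric space. A map $S:\mathcal P(\mathbb R^n)\to\mathcal M$ is an *exact lift* if

1. $d(S(\nu),S(\nu'))\le\mathbb W(\nu,\nu')$ for all $\nu,\nu'$;
2. for every finitely supported $\nu$ and every $y\in\mathcal M$, there is $\nu'$ with $S(\nu')=y$ and $\mathbb W(\nu,\nu')=d(S(\nu),y)$.

**Remark 2 (Gradient steps).** For a finitely supported $\nu$, a loss $\mathcal L$ on $\mathcal M$ and a step size $h>0$, exactness gives
$$\inf_{\nu'}\Big\{\mathcal L(S(\nu'))+\frac{\mathbb W(\nu,\nu')^2}{2h}\Big\}=\inf_{y}\Big\{\mathcal L(y)+\frac{d(S(\nu),y)^2}{2h}\Big\},$$
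and each minimizer on the right comes from one on the left. Thus an implicit gradient step on labels is an implicit gradient step on data. Conversely, losses that are finite at a single point recover condition 2.

Let $G(\nu)=(\mu_\nu,\Sigma_\nu)$ be the mean and covariance, with values in $\mathcal G_n=\mathbb R^n\times\mathbb S^n_+$. The following is known.

**Proposition 3 (Gaussian lift).** *$G$ is an exact lift, and $\dim\mathcal G_n=n(n+3)/2$.*

## 3 Geometry of the Level Sets

Fix an exact lift $S$. We represent distributions by random variables in $\mathbb L=L^2([0,1];\mathbb R^n)$, and set
$$\pi(X)=S(\operatorname{law}X),\qquad L_y=\pi^{-1}(y),\qquad d_y(X)=\operatorname{dist}(X,L_y).$$
Call $X$ *simple* if it takes finitely many values. Every coupling with the law of a simple $X$ is the law of some pair $(X,X')$. Hence
$$d_y(X)=d(\pi(X),y),\tag{3.1}$$
and the distance is attained. By continuity, identity (3.1) holds for all $X\in\mathbb L$.

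Partitions of $[0,1]$ are finite and have cells of positive measure. For a partition $\mathcal A$, let $E_{\mathcal A}$ be the space of variables constant on its cells. We write $E_N$ when the cells are $N$ equal intervals.

The *normal cone* $\mathcal N_X$ at $X\in L_y$ is the set of $V\in\mathbb L$ such that, for some $C$,
$$\langle V,X'-X\rangle\le C\|X'-X\|^2\qquad\text{for all }X'\in L_y.\tag{3.2}$$
It is a convex cone. Expanding squares shows that $V\in\mathcal N_X$ if and only if $d_y(X+tV)=t\|V\|$ for small $t>0$. In that case $t\mapsto\pi(X+tV)$ is initially a shortest path.

Although $S$ need not be differentiable, the regularization of Lasry and Lions [1986] supplies differentiable functions of it. For $q\in\mathcal M$, define
$$f_q(X)=\sup_{y\in\mathcal M}\Big\{\tfrac12d(y,q)^2-d(\pi(X),y)^2\Big\},$$
$$\mathcal T_X=\operatorname{span}\{\nabla f_q(X):q\in\mathcal M\},\qquad r(X)=\dim\mathcal T_X.$$

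**Lemma 4 (Gradients).**

(i) *$f_q$ has a Lipschitz gradient, is a locally Lipschitz function of $\pi(X)$, and satisfies $\frac12d_q^2\le f_q\le d_q^2$. In particular, $r$ is lower semicontinuous and $\mathcal T_X\subset\mathcal N_X$.*

(ii) *If $V\in\mathcal N_X$, then $V\in\mathcal T_{X+tV}$ for small $t>0$.*

(iii) *If $X$ is constant on a set $B$, so is every element of $\mathcal T_X$. Replacing a function on $B$ by its average over $B$ preserves $\mathcal N_X$.*

Let $\mathcal A=\{B_1,\dots,B_N\}$. Call $X\in E_{\mathcal A}$ *stable* if $r$ is constant near $X$ in $E_{\mathcal A}$. Let $\mathcal N_X^i$ consist of the normals that have mean zero and vanish outside $B_i$. These normals split the $i$-th point mass.

**Lemma 5 (Normal cone).** *The stable points are open and dense in $E_{\mathcal A}$. At each of them,*
$$\mathcal N_X=\mathcal T_X\oplus\mathcal N_X^1\oplus\dots\oplus\mathcal N_X^N.$$

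Each available splitting raises the rank $r$, which gives one half of the dimension gap.

**Proposition 6 (Growth).** *If $\dim\mathcal M=\infty$, then for every $N$ there are a partition $\mathcal A$ with $N$ cells and $X\in E_{\mathcal A}$ with $r(X)\ge N-1$. For this partition, $\dim\pi(E_{\mathcal A})\ge N-1$.*

In finite dimension, the constant in (3.2) is uniform. That is, the level sets have positive reach in the sense of Federer [1959].

**Lemma 7 (Uniform reach).** *Suppose $\dim\mathcal M<\infty$. For every $y$ there is $\ell>0$ with the following property. If $X\in L_y$ and $d_y(X+tV)=t\|V\|+o(t)$ as $t\downarrow0$, then*
$$\langle V,X'-X\rangle\le\ell^{-1}\|V\|\,\|X'-X\|^2\qquad\text{for all }X'\in L_y.\tag{3.3}$$
*In particular, $\{(X,V):X\in L_y,\ V\in\mathcal N_X\}$ is closed.*

Suppose $X'$ is obtained by exchanging mass $\varepsilon$ between two points, and $V$ is a bounded normal supported on a set of comparable measure. The left side of (3.3) is typically of order $\varepsilon$, while the right side is of order $\varepsilon^{3/2}$. This mismatch gives the next result. We write $L_0^2(B;W)$ for the mean-zero functions that vanish outside $B$ and take values in a subspace $W$.

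**Proposition 8 (Splitting).** *Suppose $\dim\mathcal M<\infty$.*

(i) *If $X\in E_{\mathcal A}$ is stable with values $x_1,\dots,x_N$, then $\mathcal N_X^i=L^2_0(B_i;W_i)$ for a subspace $W_i$ orthogonal to every $x_j-x_i$.*

(ii) *If $\mathcal A$ has at least $n+1$ cells, then for all $X\in E_{\mathcal A}$ and $y\in\mathcal M$ there is $X'\in E_{\mathcal A}\cap L_y$ with $\|X'-X\|=d_y(X)$. Thus $\pi:E_{\mathcal A}\to\mathcal M$ is a submetry.*

**Lemma 9 (First variation).** *Suppose $\dim\mathcal M<\infty$. Let $X\in L_y$ be simple, and let $\Pi_X$ be the metric projection onto $\mathcal N_X$. Then*
$$d_y(X+tU)=t\|\Pi_XU\|+o(t)\qquad\text{as }t\downarrow0$$
*for every $U\in\mathbb L$. If $X,U\in E_{\mathcal A}$ and $\mathcal A$ has at least $n+1$ cells, then $\Pi_XU\in E_{\mathcal A}$.*

## 4 Rigidity of Exact Lifts

### 4.1 Arbitrary Lifts

**Theorem 10 (Dimension gap).** *For every exact lift $S:\mathcal P(\mathbb R^n)\to\mathcal M$, exactly one of the following holds.*

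(a) *$\dim\mathcal M\le n(n+3)/2$.*

(b) *For every $N$ there are weights $w_1,\dots,w_N$ with $\dim S(\mathcal P_w)\ge N-1$.*

So it is enough to compress the weighted classes of a single size $N$ to dimension less than $N-1$. The whole label space then has at most the Gaussian dimension.

The proof differentiates $S$ at a two-point distribution. Moving the two points contributes at most $2n$ dimensions. Splitting one of them produces a new exact lift, whose feature space has dimension at most $n-1$ by Proposition 8. Induction then gives $2n+n(n-1)/2$.

### 4.2 Twice Differentiable Lifts

Write $S_N(x_1,\dots,x_N)=S(N^{-1}\sum_i\delta_{x_i})$.

**Theorem 11 (Factorization).** *Let $S:\mathcal P(\mathbb R^n)\to\mathcal M$ be an exact lift. Assume one of the following.*

(a) *As a set, $\mathcal M$ is contained in some $\mathbb R^k$, and each $S_N:\mathbb R^{nN}\to\mathbb R^k$ is $C^2$. The metric $d$ is arbitrary.*

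(b) *$\dim\mathcal M<\infty$, and the level sets of each $S_N$ are topological manifolds without boundary.*

*Then $S=\Psi\circ G$ for a submetry $\Psi:\mathcal G_n\to\mathcal M$.*

Conversely, $\Psi\circ G$ is exact for every submetry $\Psi$ of $\mathcal G_n$. The proof of Theorem 11 rests on two lemmas. The first implies that a straight line which starts normal to a level set stays normal forever.

**Lemma 12 (Two-sided normals).** *Under either hypothesis of Theorem 11, $\dim\mathcal M<\infty$, and $\mathcal N_X\cap E_N$ is a linear space for all $N\ge n+1$ and $X\in E_N$.*

Along such a line, there is a dense set of times at which no particles collide. The second lemma then forces the velocity field to be affine.

**Lemma 13 (Quadratic potentials).** *Let $\psi:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient. If $x\mapsto x+t\nabla\psi(x)$ is bi-Lipschitz for a dense set of $t\in\mathbb R$, then $\psi$ is a polynomial of degree at most two.*

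## 5 Examples

**Example: Sharpness of the dimensions.** The Gaussian lift attains the bound in Theorem 10(a). For (b), let $S(\nu)$ be the centered law of the first coordinate, and let $\mathcal M$ be the space of centered laws on $\mathbb R$ with the metric $\mathbb W$. This map is 1-Lipschitz, and transporting only the first coordinate verifies condition 2. The space $\mathcal M$ is infinite-dimensional, while each $S(\mathcal P_w)$ is a Lipschitz image of $\mathbb R^{N-1}$. Hence $N-1$ cannot be increased.

**Example: Sharpness of the regularity.** For $n\ge2$, let
$$S(\nu)=\int\big(x_1^2+\max(x_2,0)^2\big)\,\nu(\mathrm dx),\qquad\mathcal M=[0,\infty),\qquad d(a,b)=|\sqrt a-\sqrt b|.$$
Let $p$ be the projection onto the convex set $\{x_1=0,\ x_2\le0\}$. Then $\sqrt{\pi(X)}=\|X-p(X)\|$ is 1-Lipschitz. Condition 2 follows by rescaling $X-p(X)$ when it is nonzero, and by translating along the first axis otherwise. Each $S_N$ is $C^{1,1}$.

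Now let $x_2$ equal $2$ with probability $1/3$ and $-1$ otherwise, with the other coordinates zero. This law has $S=4/3$. Its reflection has the same mean and covariance, but $S=2/3$.

**Conclusions.** The label space of Hua et al. [2023], once completed, has the largest dimension of any finite-dimensional exact lift. Every exact lift by finitely many $C^2$ statistics is a quotient of it. A smooth finite-dimensional description that sees more of a class must therefore give up exactness. We do not classify the nonsmooth exact lifts, and we leave open whether equality in Theorem 10(a) alone forces factorization. The theorems do not address approximately exact lifts or the convergence of a particular flow.

## A Proofs

### A.1 Results from the Literature

We use the classical theorems of Brenier, Moreau, Alexandrov and Weyl, together with the following facts.

**(F1)** [Burago et al., 1992]. A complete length space of nonnegative curvature and finite dimension is proper and geodesic. The directions of shortest paths from a point $y$ are totally bounded in the angle metric. Two such paths of lengths $a,b$ at angle $\alpha$ have endpoints at squared distance at most $a^2+b^2-2ab\cos\alpha$. The rescalings at $y$ converge in the pointed Gromov–Hausdorff sense to a Euclidean cone of the same dimension as the space.

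**(F2)** [Petrunin, 2007, §5.1]. In such a space, a *quasigeodesic* is a unit-speed curve $\gamma$ for which $d(\gamma(t),q)^2-t^2$ is concave for every $q$. Its one-sided tangent vectors have unit length, so $d(\gamma(t+h),\gamma(t))=|h|+o(|h|)$ at every $t$. Pointwise limits of quasigeodesics are quasigeodesics.

**(F3)** [Kapovitch and Lytchak, 2022, Theorems 1.2 and 1.9]. The base of a submetry of a Euclidean space has an open dense subset that is a manifold, over which the map is a $C^{1,1}$ submersion. If all fibers are topological manifolds, then they are $C^{1,1}$ submanifolds.

**(F4)** [Fort, 1951]. An upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is lower semicontinuous at a dense set of points.

**(F5)** [Conley, 1978]. The Conley index is constant along a continuous path of flows with a common isolating neighborhood. For a hyperbolic linear flow it is the pointed sphere whose dimension is that of the unstable subspace.

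### A.2 Proofs related to Sections 2 and 3

**For Proposition 3.** Condition 1 is the inequality of Gelbrich [1990]. For condition 2, write a variable with law $\nu$ as $\mu+\Sigma^{1/2}\xi$, where $\xi$ is centered with identity covariance. If $\Sigma$ is singular, use independent randomness for the component of $\xi$ in its kernel.

For orthogonal $O$, the variable $\mu'+\Sigma'^{1/2}O\xi$ has moments $(\mu',\Sigma')$. The squared cost of this coupling is
$$|\mu-\mu'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}O\|_F^2.$$
The minimum of the last term over $O$ is $\mathbb B(\Sigma,\Sigma')^2$ [Bhatia et al., 2019].

Finally, $\mathcal G_n$ is a Lipschitz image of the pairs $(\mu,\Sigma^{1/2})$, and its nondegenerate part is a Riemannian manifold of dimension $n(n+3)/2$. ∎

**For Lemma 4.** (i) The function $u(Z)=\frac12\|Z\|^2-\frac12d_q(Z)^2$ is continuous, and it is convex as a supremum of affine functions. By (3.1),
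$$f_q(X)=\sup_Z\big\{\tfrac12d_q(Z)^2-\|X-Z\|^2\big\}=\|X\|^2-\inf_Z\big\{u(Z)+\tfrac12\|Z-2X\|^2\big\}.$$
The infimum is a Moreau envelope, so $f_q$ has a Lipschitz gradient.

By (3.1), any two labels $y,y'$ near $\pi(X)$ have preimages near $X$ at distance at most $2d(y,y')$. Hence $f_q$ is a locally Lipschitz function of the label.

The lower bound on $f_q$ follows by taking $y=\pi(X)$. The upper bound follows from the triangle inequality and $\frac12(a+b)^2-a^2\le b^2$. Since $f_q$ is constant on level sets, Taylor's formula gives (3.2) for $\pm\nabla f_q(X)$. Continuity of the gradients makes $r$ lower semicontinuous.

(ii) Put $q=\pi(X)$, and take $t$ so small that $s\mapsto\pi(X+sV)$ is a shortest path on $[0,2t]$. The choice $y=\pi(X+2tV)$ gives $f_q(X+tV)\ge t^2\|V\|^2$. Thus the inequality $f_q(Z)\le\|Z-X\|^2$ is an equality at $Z=X+tV$, and $\nabla f_q(X+tV)=2tV$.

(iii) Measure-preserving rearrangements of $B$ fix $X$ and preserve $f_q$. They therefore fix $\nabla f_q(X)$, which must be constant on $B$.

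For fixed $C$, the vectors satisfying (3.2) form a closed convex set invariant under these rearrangements. The closed convex hull of the orbit of $V$ has a unique element of least norm. This element is invariant, agrees with $V$ outside $B$, and has the same integral over $B$. It is therefore the required average. ∎

**For Lemma 5.** On $E_{\mathcal A}$ the function $r$ is bounded, integer-valued and lower semicontinuous. A maximizer of $r$ in any open set is stable, which gives density. Openness is clear.

Let $X$ be stable and $V\in\mathcal N_X\cap E_{\mathcal A}$. Gradients forming a basis of $\mathcal T_X$ also form a basis at nearby points of $E_{\mathcal A}$. Hence $\mathcal T_{X+tV}\to\mathcal T_X$, and Lemma 4(ii) gives $V\in\mathcal T_X$. So $\mathcal N_X\cap E_{\mathcal A}=\mathcal T_X$.

For a general $V\in\mathcal N_X$, the cellwise average $\bar V$ lies in this linear space. Consequently $V-\bar V\in\mathcal N_X$. Averaging this difference over every cell except $B_i$ shows that $(V-\bar V)\mathbf 1_{B_i}\in\mathcal N^i_X$. The reverse inclusion holds because $\mathcal N_X$ is a convex cone. ∎

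**For Proposition 6.** If $X$ is simple and $X'$ is a nearest point of $L_y$, then $X'-X\in\mathcal N_X$. So if $\mathcal N_X=\mathcal T_X$ at some stable point, then $\mathcal M=\pi(X+\mathcal T_X)$ has finite dimension. Under our hypothesis, every stable point therefore has a nonzero $\mathcal N^i_X$.

We argue by induction on $N$, the case $N=1$ being trivial. Let $X\in E_{\mathcal A}$ be stable with $r(X)\ge N-1$, and let $0\ne U\in\mathcal N_X^i$. Split $B_i$ into two cells on which $U$ has nonzero averages, and call the new partition $\mathcal A'$. Averaging $U$ gives a nonzero $V\in\mathcal N_X\cap E_{\mathcal A'}$ orthogonal to $\mathcal T_X$.

For small $t>0$, the space $\mathcal T_{X+tV}$ contains $V$ and a small perturbation of a basis of $\mathcal T_X$. Hence $r(X+tV)\ge N$. The same bound holds at a nearby stable point of $E_{\mathcal A'}$, which completes the induction.

If $r(X)\ge j$, then $j$ of the functions $f_q$ form a submersion on $E_{\mathcal A}$ near $X$. By Lemma 4(i), a locally Lipschitz image of $\pi(E_{\mathcal A})$ contains an open subset of $\mathbb R^j$. ∎

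**For Lemma 7.** We first check that (F1) applies. By (3.1), Cauchy sequences with summable steps lift to Cauchy sequences, so $\mathcal M$ is complete. Projections of segments give almost shortest curves, so it is a length space.

Given $y_0,\dots,y_3$, choose preimages with $\|X_i-X_0\|$ arbitrarily close to $d(y_i,y_0)$. Since $\|X_i-X_j\|\ge d(y_i,y_j)$, the three comparison angles at $y_0$ sum to at most $2\pi$. Thus $\mathcal M$ has nonnegative curvature.

We may assume that $\mathcal M$ is not a point. Choose shortest paths from $y$ to points $q_1,\dots,q_m$, all of the same length $\ell$, such that every shortest path from $y$ makes an angle of at most $\pi/3$ with one of them. Put
$$\varphi(Z)=\max_i\{\ell^2-d_{q_i}(Z)^2\}.$$
By (F1), $\varphi\ge\ell d_y-d_y^2$. Moreover, $\varphi$ vanishes on $L_y$ and $\varphi+\|\cdot\|^2$ is convex. With $D=X'-X$, we obtain $\varphi(X+tD)\le t(1-t)\|D\|^2$ for $t\in[0,1]$. Hence
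$$\limsup_{t\downarrow0}\,d_y(X+tD)/t\le\|D\|^2/\ell.$$

Normalize $\|V\|=1$. For $R>0$,
$$d_y(X+tD)\ge d_y(X+tRV)-t\|RV-D\|.$$
It follows that $R-\|RV-D\|\le\|D\|^2/\ell$. Letting $R\to\infty$ gives (3.3). This inequality passes to limits in $(X,V)$, which proves closedness. ∎

**For Proposition 8.** (i) Let $\chi$ equal $1$ on half of $B_i$, $-1$ on the other half, and $0$ elsewhere. Define $W_i=\{e\in\mathbb R^n:\chi e\in\mathcal N_X^i\}$. By rearrangement invariance, this convex cone is symmetric and independent of $\chi$. So it is a subspace.

The functions $\chi$ span a dense subspace of $L^2_0(B_i;\mathbb R)$. Indeed, a nonzero mean-zero function has positive integral over a half on which it is largest. Since $\mathcal N_X$ is closed, $L^2_0(B_i;W_i)\subset\mathcal N_X^i$. Conversely, for $U\in\mathcal N_X^i$, averaging gives $\int\chi U\in W_i$ for every $\chi$. Hence $U$ takes values in $W_i$.

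Now fix $e\in W_i$ and $j\ne i$. Choose disjoint sets $A,A'\subset B_i$ and a set $A''\subset B_j$, each of measure $\varepsilon$. Let $V=(\mathbf 1_A-\mathbf 1_{A'})e$, and let $X'$ be $X$ with its values on $A$ and $A''$ exchanged. Then $X'$ has the same law as $X$, and (3.3) reads
$$\varepsilon\langle e,x_j-x_i\rangle\le\ell^{-1}(2\varepsilon)^{3/2}|e|\,|x_j-x_i|^2.$$
Letting $\varepsilon\to0$ for both $e$ and $-e$ gives $e\perp x_j-x_i$.

(ii) Stable points whose values affinely span $\mathbb R^n$ are dense in $E_{\mathcal A}$. At such a point every $W_i$ vanishes, so $\mathcal N_X\subset E_{\mathcal A}$. A nearest point of $L_y$ therefore lies in $E_{\mathcal A}$. The assertion extends to all of $E_{\mathcal A}$ by compactness of closed bounded sets. ∎

**For Lemma 9.** Both $d_y(X+tU)/t$ and $\|\Pi_XU\|$ are 1-Lipschitz in $U$. So we may assume $X,U\in E_{\mathcal A}$, where $\mathcal A$ has at least $n+1$ cells.

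Let $X_t\in L_y\cap E_{\mathcal A}$ be nearest to $X+tU$. Put $\tau_t=(X_t-X)/t$ and $V_t=U-\tau_t$. Then $V_t\in\mathcal N_{X_t}$ and
$$\|V_t\|=d_y(X+tU)/t\le\|U\|.$$
Let $(V,\tau)$ be any limit point as $t\downarrow0$. By Lemma 7, $V\in\mathcal N_X$. Inequality (3.3) at $X$ shows that $\tau$ lies in the polar cone of $\mathcal N_X$. The same inequality at $X_t$ gives $\langle V,\tau\rangle\ge0$, and hence $\langle V,\tau\rangle=0$. Moreau's decomposition identifies $V=\Pi_XU$. ∎

### A.3 Proofs related to Section 4

**For Theorem 10.** Alternative (b) implies $\dim\mathcal M=\infty$, and Proposition 6 gives the converse. It remains to prove (a) when $\dim\mathcal M<\infty$. We use induction on $n$. For $n=0$ the space $\mathcal M$ is a point.

*Step 1: differentiation at two points.* Let $B_1,B_2$ be the two halves of $[0,1]$. Choose a stable $X\in E_2$ with distinct values, and write $\mathcal T=\mathcal T_X$ and $\Pi=\Pi_X$. By Lemma 5 and Proposition 8,
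$$\mathcal N_X=\mathcal T\oplus L^2_0(B_1;W_1)\oplus L^2_0(B_2;W),\qquad\dim\mathcal T\le2n,\qquad m:=\dim W\le n-1.$$
In particular, $\Pi$ is a linear orthogonal projection.

Let $K$ be the tangent cone of $\mathcal M$ at $\pi(X)$, with vertex $o$. The maps $U\mapsto\pi(X+tU)$ are 1-Lipschitz into $(\mathcal M,d/t)$. By (F1) and a diagonal argument, they converge pointwise along some sequence $t_j\downarrow0$ to a 1-Lipschitz map $\pi':\mathbb L\to K$. This map has four properties.

1. $\pi'(U)$ depends only on the joint law of $(X,U)$.
2. $d(o,\pi'(U))=\|\Pi U\|$, by Lemma 9.
3. $\pi'(U)$ determines the orthogonal projection of $U$ onto $\mathcal T$.
4. $\pi'=\pi'\circ\Pi$.

For property 3, suppose $\pi'(U)=\pi'(U')$. Lemma 4(i) gives $f_q(X+t_jU)-f_q(X+t_jU')=o(t_j)$. Hence $U-U'\perp\nabla f_q(X)$ for every $q$.

For property 4, write $U=V+\tau$ with $V=\Pi U$. For $s\ge0$, the curves $\pi'(sV+\tau)$ and $\pi'(sV)$ are $\|V\|$-Lipschitz and lie at distance $s\|V\|$ from $o$. They are therefore radial rays, or both constant. Their mutual distance is at most $\|\tau\|$, whereas distinct radial rays in a cone diverge. So the curves coincide.

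*Step 2: splitting only the second point.* Let $\mathcal D$ be the space of simple functions in $L^2_0(B_2;W)$. We claim:

> (∗) For all $Z\in\mathcal T\oplus\mathcal D$ and $\xi\in K$, there is $Z'\in\mathcal T\oplus\mathcal D$ with $\pi'(Z')=\xi$ and $\|Z'-Z\|=d(\pi'(Z),\xi)$.

Choose a partition $\mathcal A$ with at least $n+1$ cells, one of which is $B_1$, such that $Z\in E_{\mathcal A}$. Choose labels $y_j$ converging to $\xi$ under the rescaling. Proposition 8(ii) gives $U_j\in E_{\mathcal A}$ with
$$\pi(X+t_jU_j)=y_j,\qquad\|U_j-Z\|\to d(\pi'(Z),\xi).$$
A limit point $U\in E_{\mathcal A}$ satisfies $\pi'(U)=\xi$. Since $U$ is constant on $B_1$, the vector $Z'=\Pi U$ belongs to $\mathcal T\oplus\mathcal D$. Property 4 gives $\pi'(Z')=\xi$. Finally,
$$d(\pi'(Z),\xi)\le\|Z'-Z\|\le\|U-Z\|=d(\pi'(Z),\xi),$$
which proves (∗).

*Step 3: a lift with fewer features.* Put $K_0=\pi'(L^2_0(B_2;W))$. If $\xi\in K_0$, property 3 forces the vector $Z'$ in (∗) to lie in $\mathcal D$. In particular, $K_0=\pi'(\mathcal D)$.

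For $\nu\in\mathcal P(W)$, let $U_\nu$ vanish on $B_1$ and have the centered version of $\nu$ as its conditional law on $B_2$. Define
$$S'(\nu)=\big(\mu_\nu,\ \pi'(\sqrt2\,U_\nu)\big)\in W\times K_0.$$
This is well defined by property 1. Recall that $\mathbb W^2$ is the squared distance between the means plus the squared Wasserstein distance between the centered laws. It follows that $S'$ is 1-Lipschitz, and (∗) shows that it is exact.

Its target has finite dimension $m+\dim K_0$. By induction, $m+\dim K_0\le m(m+3)/2$. Therefore
$$\dim K_0\le m(m+1)/2\le n(n-1)/2.$$

*Step 4: counting dimensions.* Define $\Theta:\mathcal T\times K_0\to K$ by
$$\Theta(v,\pi'(U))=\pi'(v+U),\qquad U\in\mathcal D.$$
To see that this is well defined, suppose $\pi'(U)=\pi'(\tilde U)$ with $\tilde U\in\mathcal D$. By (∗), there is $Z'$ with $\pi'(Z')=\pi'(v+U)$ and $\|Z'-\tilde U\|\le\|v\|$. By property 3, the projection of $Z'-\tilde U$ onto $\mathcal T$ is $v$. Hence $Z'=v+\tilde U$, as required.

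By (∗), $\Theta$ is onto. It is also 1-Lipschitz, because any two points of $K_0$ have representatives in $\mathcal D$ that realize their distance. We conclude that
$$\dim\mathcal M=\dim K\le2n+\frac{n(n-1)}2=\frac{n(n+3)}2.\qquad∎$$

**For Lemma 12.** Assume first hypothesis (a). On a dense subset of $E_N$, the differential of $S_N$ has locally constant rank. There the level sets are locally submanifolds of codimension at most $k$, and $\mathcal T_X\subset E_N$ is orthogonal to them. So $r\le k$ on a dense subset of $\mathbb L$, and hence everywhere by lower semicontinuity. Proposition 6 gives $\dim\mathcal M<\infty$.

Under either hypothesis, fix $N\ge n+1$ and $y\in\mathcal M$, and put $E=E_N$. For $X\in L_y\cap E$, let
$$\operatorname{Tan}_X=\{\tau\in E:d_y(X+t\tau)=o(t)\text{ as }t\downarrow0\}.$$
By Lemma 9, this is the polar of $\mathcal N_X\cap E$ in $E$. It suffices to show that it is linear. On $E$, the function $d_y$ is the distance to $L_y\cap E$, so under (b) linearity follows from (F3). We now assume (a), and that $\mathcal M$ is not a point.

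*Step 1: some normals are two-sided.* We claim that for all $X\in L_y\cap E$ and $y'\in\mathcal M$ there is $V\in E$ with
$$\pi(X+V)=y',\qquad\|V\|=d(y,y'),\qquad\pm V\in\mathcal N_X.\tag{A.1}$$
For fixed $y'$, the set of such $X$ is closed by Lemma 7. By Proposition 8(ii), it contains every point at which $\mathcal N_X\cap E$ is linear. We show that these points are dense in $L_y\cap E$.

The unit ball of $\mathcal N_X\cap E$ depends upper semicontinuously on $X\in L_y\cap E$. By (F4), it is also lower semicontinuous at a dense set of points. At such a point, take $V\in\mathcal N_X\cap E$ and $\tau\in\operatorname{Tan}_X$. Choose $X_t=X+t\tau+o(t)$ in $L_y\cap E$ and $V_t\in\mathcal N_{X_t}$ tending to $V$. Inequality (3.3) at $X_t$ gives $\langle V,\tau\rangle\ge0$. Thus $-V$ is polar to $\operatorname{Tan}_X$, so $-V\in\mathcal N_X$. This proves (A.1).

*Step 2: second derivatives on an entire level set.* We claim that there are labels $y'$ arbitrarily close to $y$ such that $g=d_y^2|_E$ has a second-order Taylor expansion at every point of $L_{y'}\cap E$.

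On the dense manifold given by (F3), the inclusion into $\mathbb R^k$ is $C^1$, because its composition with the submersion $\pi$ is $S_N$. Being injective, it is an immersion on a dense open subset. Hence there are open sets $O\subset\mathcal M$, arbitrarily close to $y$, on which some of the coordinates of $\mathbb R^k$ form a chart $\theta$.

The map $\theta\circ\pi$ is a $C^2$ submersion on all of $\pi^{-1}(O)\cap E$. There we can write $g=\bar g\circ\theta\circ\pi$. The function $g$ is semiconcave, and composing it with local $C^2$ sections shows that $\bar g$ is locally semiconcave. By Alexandrov's theorem, $\bar g$ has a second-order expansion at some point $\theta(y')$. The chain rule proves the claim.

*Step 3: all normals are two-sided.* Fix $X\in L_y\cap E$ and a unit vector $\tau\in\operatorname{Tan}_X$. Choose $y'$ as in Step 2 and $V$ as in (A.1), with $\eta:=2\|V\|/\ell<1/2$. Then $V\perp\tau$. For $X'\in L_y$, $D=X'-X$ and $s\in\mathbb R$,
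$$\|X+V+s\tau-X'\|^2=\|V\|^2-2\langle V,D\rangle+\|s\tau-D\|^2,\qquad|2\langle V,D\rangle|\le\eta\|D\|^2.$$
Taking $s=\varepsilon>0$ and $D=\varepsilon\tau+o(\varepsilon)$ gives
$$g(X+V+\varepsilon\tau)\le\|V\|^2+\eta\varepsilon^2+o(\varepsilon^2).$$
Taking $s=-\varepsilon$ and using $\|D\|^2\le2\|D+\varepsilon\tau\|^2+2\varepsilon^2$ gives
$$g(X+V-\varepsilon\tau)\ge\|V\|^2+(1-2\eta)\,d_y(X-\varepsilon\tau)^2-2\eta\varepsilon^2.$$

We have $g\le\|\cdot-X\|^2$ with equality at $X+V$, so $\nabla g(X+V)=2V\perp\tau$. By Step 2, the two left-hand sides differ by $o(\varepsilon^2)$. Lemma 9 now yields
$$(1-2\eta)\|\Pi_X(-\tau)\|^2\le3\eta.$$
Letting $y'\to y$ shows that $-\tau\in\operatorname{Tan}_X$. This convex cone is therefore linear. ∎

**For Lemma 13.** Fix $t$ such that $F=\mathrm{id}+t\nabla\psi$ is bi-Lipschitz. For $x\in\mathbb R^n$ and $s\in(0,1]$, consider the flow
$$\dot z=-\big(F(x+sz)-F(x)\big)/s.$$
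It is a gradient flow whose only rest point is $0$. Its only bounded complete orbit is therefore the constant one, and the closed unit ball is an isolating neighborhood. These flows depend continuously on $(x,s)$.

For almost every $x$, the derivative $DF(x)=I+t\nabla^2\psi(x)$ exists and is symmetric and invertible. For such $x$, the family extends continuously to $s=0$ by $\dot z=-DF(x)z$. By (F5), the number of negative eigenvalues of $I+t\nabla^2\psi(x)$ is the same for all these $x$.

Since this holds for a dense set of $t$, the spectrum of $\nabla^2\psi$, with multiplicities, is constant almost everywhere. In particular $\Delta\psi$ is constant. By Weyl's lemma, $\psi$ is smooth and its second derivatives are harmonic. The norm $\|\nabla^2\psi\|_F$ is also constant, so
$$0=\Delta\|\nabla^2\psi\|_F^2=2\|\nabla^3\psi\|_F^2.\qquad∎$$

**For Theorem 11.** By Lemma 12, $\mathcal M$ has finite dimension.

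*Step 1: normal lines stay normal.* Let $X\in E_N$ with $N\ge n+1$, and let $V\in\mathcal N_X\cap E_N$ be a unit vector. Put $\gamma(t)=\pi(X+tV)$. By (3.1), $d(\gamma(t),q)^2-t^2$ is concave for every $q$. So $\gamma$ is a quasigeodesic on any interval on which it has unit speed.

The curve has unit speed on some interval $[0,t_0]$ with $t_0>0$. Suppose $t_0$ is finite and maximal. By (F2) and Lemma 7, $-V\in\mathcal N_{X+t_0V}$. Lemma 12 then gives $V\in\mathcal N_{X+t_0V}$, so the interval can be extended, a contradiction. The same argument applies to $-V$. Thus $\gamma$ is a quasigeodesic on $\mathbb R$.

Now let $X\in\mathbb L$ be arbitrary and $V=\nabla f_q(X)\ne0$. Choose $X_N\in E_N$ tending to $X$. Then $\nabla f_q(X_N)\in\mathcal N_{X_N}\cap E_N$ tends to $V$. By (F2), the limit curve $\pi(X+tV/\|V\|)$ is a quasigeodesic. Applying (F2) and Lemma 7 again, we obtain
$$\pm V\in\mathcal N_{X+tV}\qquad\text{for every }t\in\mathbb R.\tag{A.2}$$
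This is trivially true when $V=0$.

*Step 2: the gradients are affine.* If $V\in\mathcal N_Z$, then $(Z,Z+\varepsilon V)$ is an optimal coupling for small $\varepsilon>0$. Indeed, its cost equals the distance between the two labels, which is a lower bound for $\mathbb W$.

Suppose the law of $X$ has a positive density on $\mathbb R^n$, and let $V=\nabla f_q(X)$. By (A.2) and Brenier's theorem, $X\pm\varepsilon V=\nabla u_\pm(X)$ for convex functions $u_\pm$ on $\mathbb R^n$. Their sum is $|x|^2$ up to a constant. Hence
$$\psi=\big(u_+-|x|^2/2\big)/\varepsilon$$
is both semiconvex and semiconcave. It has a Lipschitz gradient, and $V=\nabla\psi(X)$.

Fix $t_0\in\mathbb R$. For small $\varepsilon>0$, the coupling of $X+t_0V$ and $X+(t_0+\varepsilon)V$ is optimal, so its support is monotone. Put $a=x-x'$ and $b=\nabla\psi(x)-\nabla\psi(x')$. Since $X$ has full support,
$$\langle a+t_0b,\ a+(t_0+\varepsilon)b\rangle\ge0\qquad\text{for all }x,x'\in\mathbb R^n.$$
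For $t=t_0+\lambda\varepsilon$ with $0<\lambda<1$, it follows that
$$|a+tb|^2\ge(1-\lambda)^2|a+t_0b|^2+\lambda^2|a+(t_0+\varepsilon)b|^2\ge c|a|^2,$$
where $c>0$ depends only on $t_0,\varepsilon,\lambda$. Thus $\mathrm{id}+t\nabla\psi$ is bi-Lipschitz for a dense set of $t$. By Lemma 13,
$$\nabla f_q(X)=\nabla\psi(X)\quad\text{for a polynomial }\psi\text{ of degree at most two}.\tag{A.3}$$

*Step 3: integration.* Let $\nu_0,\nu_1$ have positive densities, the same mean $\mu$ and the same covariance. Realize them by independent variables $Z_0,Z_1\in\mathbb L$, and put
$$X_\alpha=\mu+(Z_0-\mu)\cos\alpha+(Z_1-\mu)\sin\alpha,\qquad0\le\alpha\le\pi/2.$$
Every $X_\alpha$ has a positive density and the same first two moments. So $\mathbb E\,\psi(X_\alpha)$ is constant in $\alpha$ for each polynomial $\psi$ of degree at most two. Differentiating gives $\langle\nabla\psi(X_\alpha),\partial_\alpha X_\alpha\rangle=0$.

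By (A.3), $f_q(X_\alpha)$ is constant. Taking $q=S(\nu_0)$ and using Lemma 4(i), we get $S(\nu_1)=S(\nu_0)$. For general laws with equal mean and covariance, convolve both with the same centered isotropic Gaussian and let its variance tend to zero.

Hence $S=\Psi\circ G$ for some map $\Psi$. Every point of $\mathcal G_n$ is the image of a finitely supported law. Exactness of $G$ and condition 1 for $S$ therefore show that $\Psi$ is 1-Lipschitz. Exactness of $S$ and condition 1 for $G$ show that $\Psi$ maps each closed ball onto the closed ball of the same radius. Thus $\Psi$ is a submetry. ∎
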